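\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\ed}{\mathrm{ed}}
\newcommand{\vc}{\mathrm{vc}}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\FL}{\mathrm{FL}}
\newcommand{\TS}{\mathrm{TS}}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\TI}{\mathrm{TI}}
\newcommand{\TE}{\mathrm{TE}}
\newcommand{\Sub}{\mathrm{Sub}}

\begin{document}
\begin{center}
{\bf Counting Strings and Trees within a Given Edit Distance Is \#P-Complete:\\
The Limits of Enumeration by ReLU Generative Networks}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The set of all strings or trees within a given edit distance of a given one, called a ball, is a basic object in sequence search, coding theory and structured data generation.
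Recent ReLU networks of polynomial size generate members of such balls, but they may return the same member for many inputs.
Whether this repetition can be avoided, and whether the size of a ball can even be computed efficiently, has remained unclear.
We prove that computing the number of strings within edit distance $d$ of a given string is \#P-complete over every fixed alphabet with at least two letters.
The same holds for the binary fixed-length Levenshtein balls of coding theory, for ordered trees with two or more labels, and for unlabeled ordered trees under deletions alone.
Under substitutions alone or insertions alone, the trees can be counted in polynomial time.
It follows that, unless the polynomial hierarchy collapses, ReLU networks of polynomial description size cannot generate every ball without repetition, whatever their depth.
In contrast, for every $\varepsilon>0$, a network of size polynomial in the instance and $1/\varepsilon$ generates exactly the ball from at most $1+\varepsilon$ inputs per member.
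\end{abstract}

\noindent{\bf Keywords:} Edit distance; tree edit distance; Levenshtein ball; \#P-completeness; enumeration; generative networks; ReLU function

\section{Introduction}
A generative network maps simple inputs to structured objects.
When the objects must satisfy a combinatorial constraint, one would like a small network whose outputs are exactly the valid objects.
Ghafoor and Akutsu studied this problem for constraints given by edit distance, and designed ReLU networks of constant depth and polynomial size for strings~\cite{GA24}, ordered trees~\cite{GA25} and graphs~\cite{GA26}.
One motivation of~\cite{GA25} is that trained models cannot enumerate the underlying space exactly.
The networks built there take a list of edit operations as input, so many inputs can lead to one tree, and the distinct trees are counted by discarding duplicates afterwards.
This leaves a natural question: can a small network enumerate the similar trees, each exactly once?

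Such a network would reveal the size of the ball, and determining this size is a much older problem.
The edit distance itself is computable in polynomial time for strings~\cite{WF74} and ordered trees~\cite{Tai79}.
The size of a string ball governs the cost of seed-based sequence search~\cite{Mye13} and enters bounds for codes that correct insertions and deletions~\cite{Lev66}.
Under a single type of operation it is easy to compute; for example, distinct subsequences are counted by dynamic programming~\cite{ERW08}.
Mixed operations are much less well understood.
Sala and Dolecek~\cite{SD13} gave a formula for one deletion followed by one insertion, and Bar-Lev et al.~\cite{BEY23} determined the extreme and average sizes of these balls.
Touzet~\cite{Tou16} used a deterministic Levenshtein automaton to count the strings within distance $d$, in time exponential in $d$.
To our knowledge, neither a polynomial-time algorithm nor a hardness result was known when $d$ is part of the input.

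Several related counting problems are \#P-complete.
They include counting the words of a given length accepted by a nondeterministic automaton~\cite{KSM95}, the non-isomorphic subtrees of an unordered tree~\cite{GJ00}, and the distinct trees displayed by a tree-child network~\cite{TC26}.
A ball leaves less freedom for a reduction.
The instance is one string and one number, and every nearby string is counted, whether or not it respects the intended encoding.
On the positive side, the words of a given length can be counted approximately for nondeterministic automata~\cite{ACJR21} and context-free grammars~\cite{MC24}.

We prove that computing the size of a ball is \#P-complete already for binary strings (Theorems~\ref{thm:SE} and~\ref{thm:FL}).
We then classify the counting problem for the four kinds of tree editing considered in~\cite{GA25} (Theorem~\ref{thm:trees}).
Table~\ref{tab:results} lists these results.
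They answer the question about networks in the negative, unless the polynomial hierarchy collapses (Theorem~\ref{thm:no}).
This conclusion concerns the existence of small networks, however much time is spent on finding them.
The obstruction disappears once an inverse-polynomial fraction of the inputs may be wasted (Theorem~\ref{thm:yes}).

\begin{table}[h]
\centering
\caption{Complexity of computing the size of a ball over a fixed alphabet of size $m$.}\label{tab:results}
\begin{tabular}{|l|l|l|}\hline
Objects & Operations & Complexity\\\hline
Strings & substitutions, deletions and insertions & \#P-complete for every $m\ge2$\\
Strings & $t$ deletions and $t$ insertions & \#P-complete for $m=2$\\
Trees & substitutions, deletions and insertions & \#P-complete for every $m\ge2$\\
Trees & deletions & \#P-complete for every $m\ge1$\\
Trees & substitutions only, or insertions only & polynomial time\\\hline
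\end{tabular}
\end{table}

The main reduction rests on two ideas.
First, finite differences in the length of a long run of zeros turn the sizes of single balls into the sizes of unions of balls around many translates of one string.
Second, we design a sparse string for which the balls around the two extreme translates just touch.
Their intersection has an explicit description and contains a copy of the Boolean cube.
The intermediate translates remove one subcube for each edge of a graph, and the remaining points of the cube are its vertex covers.

Section~\ref{sec:pre} fixes the notation.
Section~\ref{sec:union} passes from single balls to unions, and Section~\ref{sec:vc} passes from unions to vertex covers.
Section~\ref{sec:count} states the counting theorems, and Section~\ref{sec:relu} treats ReLU networks.
Section~\ref{sec:concl} concludes.
The theorems are proved in Appendix~\ref{sec:app}.

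\section{Preliminaries}\label{sec:pre}
Fix an alphabet $\Sigma=\{0,\ldots,m-1\}$.
The edit distance $\ed(x,y)$ of two strings is the least number of substitutions, deletions and insertions of single letters that turn $x$ into $y$.
It is also the least cost of an alignment of $x$ and $y$~\cite{WF74}.

Trees are rooted, ordered and labeled from $\Sigma$.
A substitution changes one label, a deletion replaces a vertex by the sequence of its children, and an insertion undoes a deletion.
As in~\cite{GA25}, the root is never edited, so we identify a tree having $n+1$ vertices with the ordered forest of its $n$ non-root vertices.
Unlike the networks of~\cite{GA25}, we allow nested insertions.
We write $a(F)$ for the forest obtained by placing a vertex labeled $a$ above a forest $F$, and $FG$ for the concatenation of two forests.

A \emph{mapping} between two forests is a bijection between subsets of their vertices that preserves ancestry and left-to-right order.
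Its cost is the number of unmapped vertices plus the number of mapped pairs with different labels.
The edit distance $\ed(F,G)$ is the least cost of a mapping~\cite{Tai79}.
The \emph{Euler string} of a forest is produced by a depth-first search that writes $a$ on entering a vertex labeled $a$ and $\bar a=a+m$ on leaving it.

We study the following problem for each family of balls in Table~\ref{tab:symbols}.\smallskip\\
{\bf Input:} A string or a tree, called the center, and a radius written in unary.\\
{\bf Output:} The number of distinct members of the ball.\smallskip

Membership in each ball is decidable in polynomial time, so all these problems belong to \#P.
Hardness is under polynomial-time Turing reductions.
We reduce from computing the number $\vc(\Gamma)$ of vertex covers of a simple graph $\Gamma$, which is \#P-complete~\cite{Val79,PB83}.

\begin{table}[h]
\centering
\caption{Main symbols.}\label{tab:symbols}
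\begin{tabular}{|l|p{10.5cm}|}\hline
Symbol & Meaning\\\hline
$\SE_d(x)$ & Strings over $\Sigma$ at edit distance at most $d$ from $x$.\\
$\FL_t(x)$ & Binary strings of length $|x|$ obtained from a binary string $x$ by at most $t$ deletions and as many insertions.\\
$\TE_d(T)$ & Trees at edit distance at most $d$ from $T$.\\
$\TS_d(T),\TD_d(T),\TI_d(T)$ & Trees obtained from $T$ by at most $d$ substitutions, deletions, or insertions, respectively.\\
$C$ & The series $\sum_F z^{|F|}$ over all forests, which satisfies $C=1+mzC^2$.\\
$[z^t]\Phi$ & The coefficient of $z^t$ in $\Phi$.\\\hline
\end{tabular}
\end{table}

A \emph{mark} of a string is an occurrence of a non-zero letter.
Its \emph{location} is the number of zeros before it.
An operation \emph{destroys} a mark if it deletes it or replaces it by zero, and the reverse operations \emph{create} a mark.
In a sequence of operations from $c$ to $y$, a mark of $c$ that is never destroyed is \emph{linked} to the mark of $y$ that it becomes.
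Links preserve order, so they cut $c$ and $y$ into corresponding \emph{pieces}.

\begin{proposition}\label{pro:links}
Suppose that $t$ operations with $\lambda$ links turn a binary string $c$ with $\mu$ ones into a string $y$ with $\nu$ marks.
\begin{enumerate}
\item[(i)] The locations of two linked marks differ by at most $t$.
\item[(ii)] We have $t\ge\mu+\nu-2\lambda$. We call the sequence \emph{tight} if equality holds.
\item[(iii)] In a tight sequence, every linked mark of $y$ is a one. If a piece of $c$ has $u$ marks and the corresponding piece of $y$ has $u'$ marks, then the number of zeros in the latter minus the number in the former is an integer in $[-u',u]$.
\end{enumerate}
\end{proposition}
\begin{proof}
One operation changes a location by at most one, which gives (i).
Distinct operations are needed to destroy the $\mu-\lambda$ unlinked marks of $c$ and to create the $\nu-\lambda$ unlinked marks of $y$, which gives (ii).
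A tight sequence has no other operations.
Each destruction adds at most one zero to its piece and each creation removes at most one, which gives (iii).
\end{proof}

\section{Identification of Unions of Balls by Single Balls}\label{sec:union}
In this section and the next, $m\ge2$, and $w$ denotes either $1$ or the series $C^2$.
The first choice serves for strings and the second for trees.
Both have constant term $1$.
For a finite non-empty set $S$ of strings, put
\[
\Phi(S)=\sum_{y\in\Sigma^*}w^{|y|}z^{\ed(S,y)},\qquad \ed(S,y)=\min_{c\in S}\ed(c,y).
\]
For a string $x$ and an integer $s\ge0$, define
\[
c_{ij}=0^{s+i}\,x\,0^{s+j}\qquad(i,j\ge0).
\]
For integer intervals $I,J$, we abbreviate $\Phi(\{c_{ij}:i\in I,\ j\in J\})$ to $\Phi(I,J)$.

\begin{lemma}\label{lem:union}
Let $s=d+2r$.
From the series $\Phi(\{c_{ij}\})$ modulo $z^{s+1}$, for $0\le i,j\le r$, one can compute $\Phi(I,J)$ modulo $z^{d+1}$ for all intervals $I,J\subseteq[0,r]$, in time polynomial in $|x|+s$.
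\end{lemma}
\begin{proof}
Let $i\ge1$.
A common first letter can be cancelled, so $\ed(c_{ij},0y)=\ed(c_{i-1,j},y)$.
For a letter $a\ne0$, we claim that
\begin{equation}\label{eq:first}
\ed(c_{ij},ay)=1+\min\{\ed(c_{ij},y),\ \ed(c_{i-1,j},y)\}
\end{equation}
whenever either side is at most $s$.
The inequality $\le$ always holds, since $a$ can be inserted or substituted for the first zero.
Conversely, take an optimal alignment of $c_{ij}$ and $ay$, of cost at most $s$.
If $a$ is inserted, removing its column leaves an alignment of $c_{ij}$ and $y$.
Otherwise $a$ faces one of the first $s+1$ letters of $c_{ij}$, which is a zero, and removing the column leaves an alignment of $c_{i-1,j}$ and $y$.
In both cases the cost falls by one, which proves the claim.

Now let $0\le i_0<i_1$, and split the sum $\Phi([i_0+1,i_1],J)$ according to the first letter.
The empty string is at distance more than $s$.
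Hence, modulo $z^{s+1}$,
\begin{equation}\label{eq:diff}
(m-1)zw\,\Phi([i_0,i_1],J)\equiv\Phi([i_0+1,i_1],J)-w\,\Phi([i_0,i_1-1],J).
\end{equation}
Since $w$ is invertible, this determines the series of an interval from those of two shorter subintervals, at the loss of one order of precision.
Reversing all strings gives the same identity for $J$.
Dynamic programming over the $\mathcal O(r^4)$ pairs of intervals loses at most $2r$ orders.
Each coefficient obtained counts strings, possibly accompanied by tuples of forests, of polynomial total size, so it has polynomially many bits.
\end{proof}

\begin{example}
Let $m=2$ and $w=1$.
For $\ell\ge1$, there are $2\ell+3$ strings at distance exactly one from $0^\ell$.
Thus $\Phi(\{0^{\ell+1}\})-\Phi(\{0^\ell\})\equiv2z\pmod{z^2}$.
As in Eq.~\eqref{eq:diff}, the coefficient $2$ counts the union of the two balls of radius zero.
\end{example}

\section{Identification of Vertex Covers by Unions of Balls}\label{sec:vc}
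Let $\Gamma$ be a simple graph with vertices $1,\ldots,N$ and edges $e_1,\ldots,e_M$, where $M\ge1$ and hence $N\ge2$.
Put $A=\max(4N,M+1)$, $Q=3A^2+1$, and
\[
\sigma(a)=a+Qa^2+Q^2a^3\qquad(0\le a\le A).
\]
A sum of three values of $\sigma$ determines the first three power sums of the arguments.
This gives the first of the following properties, and the first implies the second.
\begin{enumerate}
\item[(S1)] A sum of three values of $\sigma$ determines the multiset of arguments.
\item[(S2)] A non-zero difference of two values of $\sigma$ determines both arguments.
\end{enumerate}
Define $K=\{\sigma(4v):0\le v\le N\}$ and $k=|K|=N+1\ge3$.
With $v$ ranging over the vertices, put
\begin{align*}
X_0&=K\cup\{\sigma(4v-3)\},\\
X_a&=K\cup\{\sigma(4v-2):v\notin e_a\}\qquad(1\le a\le M),\\
X_{M+1}&=K\cup\{\sigma(4v-1)\}.
\end{align*}
Let $L=2\sigma(4N)+1$, $o_a=L\sigma(a)$ and $\rho=o_{M+1}$, and set
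\[
X=\bigcup_{a=0}^{M+1}(o_a+X_a),\quad \mu=|X|,\quad d=\mu-k,\quad p=4d+1,\quad r=p\rho,\quad s=d+2r.
\]
All these numbers are polynomially bounded in $N+M$.
The sets $X$ and $X+\rho$ can meet only in $\rho+(X_{M+1}\cap X_0)$, so
\begin{equation}\label{eq:overlap}
X\cap(X+\rho)=\rho+K.
\end{equation}

Let $x$ be the binary string that begins and ends with a one, and has exactly one one at each location $p\xi$ with $\xi\in X$.
The ones given by $o_a+X_a$ form \emph{cluster} $a$, and those given by $o_a+K$ form its \emph{skeleton}.
Let $x^-$ be the prefix of $x$ before cluster $M+1$, and let $x^+$ be the suffix after cluster $0$.
Each of them has exactly $r$ zeros and $h=\mu-(2N+1)$ ones.

The $v$-th \emph{gap} of a cluster is the substring between the $v$-th and $(v+1)$-th ones of its skeleton.
It is $0^\alpha10^{\beta+\gamma}$ in cluster $0$ and $0^{\alpha+\beta}10^\gamma$ in cluster $M+1$, where $\alpha,\beta,\gamma$ are positive multiples of $p$ that depend on $v$.
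In cluster $a$ with $1\le a\le M$, it has $\alpha+\beta+\gamma$ zeros, and it contains a one if and only if $v\notin e_a$.

For $0\le i\le r$, put
\[
f_i(y)=\min_{0\le j\le r}\ed(c_{ij},y).
\]
We first describe the set $\mathcal W$ of strings with $f_0(y)\le d$ and $f_r(y)\le d$.

\begin{lemma}\label{lem:touch}
Every $y\in\mathcal W$ has $f_0(y)=f_r(y)=d$.
The members of $\mathcal W$ are exactly the strings
\begin{equation}\label{eq:form}
y=0^s\,y^-\,1\,g_1\,1\,g_2\cdots1\,g_N\,1\,y^+\,0^s
\end{equation}
that satisfy the following conditions.
\begin{enumerate}
\item[(i)] The strings $y^-$ and $y^+$ are obtained from $x^-$ and $x^+$, respectively, by deleting some ones.
\item[(ii)] Each $g_v$ is of one of the six kinds
\[
0^{\alpha+\beta+\gamma},\quad 0^{\alpha+\beta+\gamma+1},\quad 0^{\alpha+\beta}10^\gamma,\quad 0^\alpha10^{\beta+\gamma},\quad 0^\alpha10^\beta10^\gamma,\quad 0^\alpha10^{\beta-1}10^\gamma.
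\]
\item[(iii)] The number of ones in $y^-$ plus the number of $g_v$ of the third kind equals the number of ones in $y^+$ plus the number of $g_v$ of the fourth kind.
\end{enumerate}
Consequently,
\begin{equation}\label{eq:W}
|\mathcal W|=[\zeta^0]\,(1+\zeta)^h(1+\zeta^{-1})^h(4+\zeta+\zeta^{-1})^N.
\end{equation}
\end{lemma}
\begin{proof}
Let $y\in\mathcal W$ have $\nu$ marks.
Take a first sequence of $f_0(y)$ operations from some $c_{0j}$ to $y$, and a second sequence of $f_r(y)$ operations from some $c_{rj'}$ to $y$.
Let $\Lambda$ and $\Lambda'$ be the sets of marks of $y$ linked in these sequences.
A mark in $\Lambda$ has location within $d$ of $s+p\xi$ for some $\xi\in X$, and a mark in $\Lambda'$ has location within $d$ of $s+p\xi$ for some $\xi\in X+\rho$.
As $p>2d$, this integer $\xi$ is determined by the mark, and we call it the \emph{site} of the mark.
The marks in $\Lambda$ have distinct sites, as do those in $\Lambda'$.
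So Eq.~\eqref{eq:overlap} gives $|\Lambda\cap\Lambda'|\le k$, and Proposition~\ref{pro:links}(ii) gives
\[
2d\ge f_0(y)+f_r(y)\ge2\mu+2(\nu-|\Lambda\cup\Lambda'|)-2|\Lambda\cap\Lambda'|\ge2\mu-2k=2d.
\]
Equality holds throughout.
Hence both sequences are tight and have length $d$, and $|\Lambda|=|\Lambda'|$.
Every mark of $y$ is linked in at least one sequence, so $y$ is binary.
Exactly $k$ marks are linked in both, to the skeleton of cluster $M+1$ in the first sequence and to that of cluster $0$ in the second.
We call them the \emph{central} marks, cut $y$ at them, and apply Proposition~\ref{pro:links}(iii) to each part.

The prefix corresponds to $0^{s+r}$ in the second sequence.
It therefore has at most $s+r$ zeros, and all its marks belong to $\Lambda$.
In the first sequence it corresponds to $0^sx^-$, which has $s+r$ zeros, and each of its pieces has $u'=0$ and so loses no zeros.
Thus no piece gains a zero either, and the prefix is $0^sy^-$ with $y^-$ as in (i).

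The suffix corresponds to $0^{s+j}$ in the first sequence and to $x^+0^{s+j'}$ in the second.
By the same argument, it has at most $s+j\le s+r$ zeros and at least $s+r+j'$ zeros.
So $j=r$, $j'=0$, and the suffix is $y^+0^s$ with $y^+$ as in (i).

The part $g_v$ corresponds to $0^{\alpha+\beta}10^\gamma$ in the first sequence and to $0^\alpha10^{\beta+\gamma}$ in the second.
It has at most one mark from each of $\Lambda$ and $\Lambda'$.
If it has no mark, it is of the first or second kind.
If it has one mark, it equals its counterpart in the sequence that links this mark, so it is of the third or fourth kind.
If it has two marks, their sites show that the one in $\Lambda'$ comes first.
The second sequence puts exactly $\alpha$ zeros before this mark.
The first sequence puts exactly $\gamma$ zeros after the other mark, and $\alpha+\beta$ or $\alpha+\beta-1$ zeros before it.
This gives the last two kinds.
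Condition (iii) restates $|\Lambda|=|\Lambda'|$.

Conversely, let $y$ satisfy (i)--(iii).
Start from $c_{0r}$, delete the missing ones of $x^-$, and insert the ones of $y^+$ into the final run of zeros.
In each gap of cluster $M+1$, destroy the one for kinds 1, 2 and 4, and create a new one for kinds 4, 5 and 6.
Use a substitution for kinds 2 and 6, and deletions and insertions otherwise.
This is a tight sequence to $y$, and there is a symmetric one from $c_{r0}$.
By (iii), both have the same number $k+b$ of links, and $y$ has $k+2b$ marks.
Their length is $\mu+(k+2b)-2(k+b)=d$.

Different choices in (i) and (ii) give different sets of sites or different runs of zeros, and hence different strings.
Counting the choices that satisfy (iii) gives Eq.~\eqref{eq:W}.
\end{proof}

\begin{example}
With the illustrative values $\alpha=\gamma=1$ and $\beta=2$, the two gaps are $00010$ and $01000$.
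The six kinds are $0000$, $00000$, $00010$, $01000$, $010010$ and $01010$.
The first two are equally far from both gaps, and the choice between them will encode one bit.
\end{example}

For $y\in\mathcal W$, the marks have distinct sites.
We write the set of sites as
\[
Y=(\rho+K)\cup Y^-\cup Y^+,\qquad Y^-\subseteq X\setminus(X+\rho),\quad Y^+\subseteq(X+\rho)\setminus X,\quad |Y^-|=|Y^+|=b.
\]
Let $Z$ be the set of vertices $v$ for which $g_v$ is of the second kind.
The next lemma identifies the members of $\mathcal W$ that are also close to an intermediate translate.

\begin{lemma}\label{lem:middle}
A string $y\in\mathcal W$ has $f_i(y)\le d$ for some $0<i<r$ if and only if one of the following holds for some $a\in\{1,\ldots,M\}$:
\begin{enumerate}
\item[(i)] $b=0$ and $Z\cap e_a=\emptyset$;
\item[(ii)] $Y^-=o_a+K$ and $Y^+=\rho+o_a+K$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider a sequence of at most $d$ operations from $c_{ij}$ to $y$, where $0<i<r$.
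Since $y$ has $k+2b$ marks, Proposition~\ref{pro:links}(ii) shows that there are at least $k+b$ links, and that the sequence is tight if there are exactly $k+b$.
If the one given by $\xi\in X$ is linked to the mark with site $\eta$, then $|p(\eta-\xi)-i|\le2d$.
As $p>4d$, the difference $\tau=\eta-\xi$ is the same for all links.
Therefore
\begin{equation}\label{eq:many}
|Y\cap(X+\tau)|\ge k+b.
\end{equation}
If equality holds, then the sequence is tight and links every mark whose site is in $X+\tau$.

Write $\tau=L\theta+\iota$ with $|\iota|\le\sigma(4N)$, and call the set $L\theta'+[0,\sigma(4N)]$ \emph{block} $\theta'$.
The set $Y$ lies in the \emph{left} blocks $\sigma(a)$ with $0\le a\le M$, the \emph{central} block $\sigma(M+1)$, and the \emph{right} blocks $\sigma(M+1)+\sigma(a)$ with $1\le a\le M+1$.
The left blocks together contain at most $b$ elements of $Y$, and so do the right blocks.
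Since $L>2\sigma(4N)$, the translated cluster $o_q+X_q+\tau$ can meet only block $\theta+\sigma(q)$.
If $\iota\ne0$, it contains at most one element of $Y$, by (S2).

\smallskip\noindent Case 1: $\theta=0$.
No right block is met.
If $\iota\ne0$, the left side of Eq.~\eqref{eq:many} is at most $b+1$, which is too small.
So $\tau=0$, and equality holds in Eq.~\eqref{eq:many}.
The prefix $0^sy^-$ corresponds to $0^{s+i}x^-$, and all its marks are linked.
Proposition~\ref{pro:links}(iii) gives $s+r\ge s+i+r$, which contradicts $i>0$.

\smallskip\noindent Case 2: $\theta=\sigma(M+1)$.
No left block is met, and in the same way $\tau=\rho$ and equality holds.
The prefix $0^sy^-$ now corresponds to $0^{s+i}$.
This gives $s+r\le s+i$, which contradicts $i<r$.

\smallskip\noindent Case 3: $\theta=\sigma(M+1)-\sigma(a)$ with $1\le a\le M$.
If cluster $q$ met a left block, then $\sigma(a')-\sigma(q)=\sigma(M+1)-\sigma(a)$ for some $a'\le M$.
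If it met a right block, then $\sigma(q)-\sigma(a)=\sigma(a')-\sigma(0)$ for some $a'\ge1$.
Both contradict (S2).
So only the central block is met, by cluster $a$, and Eq.~\eqref{eq:many} forces $\iota=0$.
Since $X_a\cap(X_0\cup X_{M+1})=K$, it also forces $b=0$ and holds with equality.
For $v\in e_a$, the part $g_v$ corresponds to $0^{\alpha+\beta+\gamma}$ in a tight sequence, so it is of the first kind.
This is condition (i).

\smallskip\noindent Case 4: $\theta$ has any other value.
The central block is not met, so by Eq.~\eqref{eq:many} both a left block and a right block are met.
Any such pair of blocks gives
\[
\theta=\sigma(a)-\sigma(q)=\sigma(M+1)+\sigma(a')-\sigma(q'),\qquad a\le M,\quad a'\ge1.
\]
By (S1), the multisets $\{a,q',0\}$ and $\{M+1,a',q\}$ are equal.
Hence $q'=M+1$, $q=0$, $a=a'\in\{1,\ldots,M\}$ and $\theta=\sigma(a)$.
In particular, the pair of blocks is unique.
Since $k\ge3$, we must have $\iota=0$.
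Then $Y\cap(X+\tau)$ lies in $(o_a+K)\cup(\rho+o_a+K)$, and has at most $\min(k,b)$ elements in each of these two sets.
So $k+b\le2\min(k,b)$, which forces $b=k$ and condition (ii).

\smallskip
For the converse, suppose that (i) holds.
Take $i=r-po_a$ and $j=po_a$, so that $c_{ij}$ has $s+r$ zeros on each side of cluster $a$.
For each $v\in Z$, replace the one in the $v$-th gap of this cluster by zero.
Delete all other ones outside its skeleton.
This produces $y$ with $\mu-k=d$ operations.

Suppose that (ii) holds, and take $i=po_a$ and $j=r-po_a$.
In $c_{ij}$, keep the skeletons of clusters $0$ and $M+1$, replace any $|Z|$ ones of cluster $1$ by zeros, and delete all other ones.
The two skeletons are now separated by $r-p\sigma(4N)+|Z|$ zeros, and the result is $y$ with its central marks deleted.
Inserting these marks gives $y$ after $(\mu-2k)+k=d$ operations.
\end{proof}

\begin{lemma}\label{lem:vc}
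The number $\vc(\Gamma)$ can be computed in polynomial time from the series $\Phi(\{c_{ij}\})$ modulo $z^{s+1}$, for $0\le i,j\le r$.
\end{lemma}
\begin{proof}
Let $J=[0,r]$.
By Lemma~\ref{lem:union}, we can compute the coefficient of $z^d$ in
\begin{equation}\label{eq:psi}
\Psi=\Phi([0,r-1],J)+\Phi([1,r],J)-\Phi([0,r],J)-\Phi([1,r-1],J).
\end{equation}
For a string $y$, put $f=\max\{f_0(y),f_r(y)\}$ and $g=\min_{0<i<r}f_i(y)$.
Its contribution to $\Psi$ is $w^{|y|}(z^{\min(f,g)}-z^g)$, which vanishes unless $f<g$.
Lemma~\ref{lem:touch} shows that $f\ge d$ for every $y$, and $w$ has constant term $1$.
So $[z^d]\Psi$ is the number of $y\in\mathcal W$ with $g>d$.

Condition (i) of Lemma~\ref{lem:middle} removes one string for each set $Z$ that is not a vertex cover.
Condition (ii) removes a further $2^N$ strings for each $a$, one for each set $Z$.
Therefore
\[
[z^d]\Psi=|\mathcal W|-(M+1)2^N+\vc(\Gamma),
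\]
and $|\mathcal W|$ is given by Eq.~\eqref{eq:W}.
\end{proof}

\section{Counting Similar Strings and Trees}\label{sec:count}
Lemma~\ref{lem:vc} with $w=1$ gives the main result for strings.

\begin{theorem}\label{thm:SE}
For every fixed alphabet size $m\ge2$, computing $|\SE_d(x)|$ is \#P-complete, even when $x$ is binary and $d<|x|$.
\end{theorem}

After a change of coordinates, the same construction works without substitutions.

\begin{theorem}\label{thm:FL}
Computing $|\FL_t(x)|$ for a binary string $x$ is \#P-complete.
\end{theorem}

A string can be regarded as a path, but the trees near a path need not be paths.
The weight $w=C^2$ accounts for their additional branches.
For a forest $F$, put $\Theta(F)=\sum_Gz^{\ed(F,G)}$, where $G$ ranges over all forests.
For a string $c=a_1\cdots a_\ell$, put $c[F]=a_1(a_2(\cdots a_\ell(F)\cdots))$.

\begin{lemma}\label{lem:tree}
Let $V$ be the forest that consists of two paths, each with $2s+1$ vertices labeled $0$, and let $w=C^2$.
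For every string $c$,
\[
\Theta(c[V])\equiv\Phi(\{c\})\,(1-mzw)\,\Theta(V)\pmod{z^{s+1}}.
\]
\end{lemma}
\begin{proof}
Call a component of a forest \emph{large} if it has more than $s$ vertices, and call a forest \emph{forked} if it has at least two large components.
Consider decompositions
\[
G=L_1\,y_1(L_2\,y_2(\cdots L_\ell\,y_\ell(H)\,R_\ell\cdots)\,R_2)\,R_1\qquad(\ell\ge0),
\]
where the $y_i$ are labels, $H$ is forked, and the forests $L_i,R_i$ have no large component.
A forest has at most one such decomposition, which is found by descending as long as exactly one component is large.
Define the \emph{value} of the decomposition as
\[
\ed(c,y_1\cdots y_\ell)+\sum_{i=1}^\ell(|L_i|+|R_i|)+\ed(V,H).
\]
An alignment of $c$ with $y_1\cdots y_\ell$ and a mapping from $V$ to $H$ together form a mapping from $c[V]$ to $G$.
So $\ed(c[V],G)$ is at most the value.

Conversely, take a mapping from $c[V]$ to $G$ of cost at most $s$.
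Each path of $V$ has more than $s$ mapped vertices.
The images of the topmost mapped vertices of the two paths are incomparable, and each is the root of a subtree with more than $s$ vertices.
Let their common ancestors have labels $y_1,\ldots,y_\ell$, and let $H$ be the forest below the last of them, or $H=G$ if there is none.
Then $H$ is forked.
The mapped vertices of $c$ go to common ancestors, and those of $V$ go into $H$.
All the remaining vertices of $G$ are unmapped, so there are at most $s$ of them.
We thus obtain a decomposition whose value is at most the cost of the mapping.

Hence the forests at any distance $t\le s$ from $c[V]$ correspond bijectively to the decompositions of value $t$.
Each pair $(L_i,R_i)$ contributes a factor $C^2$, so
\[
\Theta(c[V])\equiv\Phi(\{c\})\sum_{H\text{ forked}}z^{\ed(V,H)}\pmod{z^{s+1}}.
\]
For the empty string $c$ we have $\Phi(\{c\})=1/(1-mzw)$, which identifies the last sum.
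\end{proof}

\begin{theorem}\label{thm:trees}
Fix the alphabet size $m$.
\begin{enumerate}
\item[(i)] For $m\ge2$, computing $|\TE_d(T)|$ is \#P-complete, even when $T$ has only two leaves.
\item[(ii)] For $m\ge1$, computing $|\TD_d(T)|$ is \#P-complete, even when $T$ has height at most four and all its labels are equal.
\item[(iii)] The numbers $|\TS_d(T)|$ and $|\TI_d(T)|$ are computable in polynomial time.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:SE}--\ref{thm:trees} are proved in Appendix~\ref{sec:app}.

\section{SE$_d$, TD$_d$, TE$_d$-enumerative ReLU}\label{sec:relu}
Let $S$ be one of the balls $\SE_d(x)$, $\TD_d(T)$ and $\TE_d(T)$, where $x$ has $n$ letters or $T$ has $n+1$ vertices.
We encode its members as strings or Euler strings, padded at the end to length $2(n+d)$ with a new symbol $B$.

An \emph{enumerative ReLU} for $S$ consists of a feedforward ReLU network with rational weights and an integer $\kappa$, such that the network maps the binary expansions of $0,\ldots,\kappa-1$ onto $S$.
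Its \emph{size} is the bit length of its description, and its depth is unrestricted.
It is \emph{exact} if $\kappa=|S|$, that is, if no member is repeated.
The networks of~\cite{GA25} take tuples from a product of finite ranges as input.
Such a tuple can be computed from its index by a network of polynomial size, so the next theorem also applies to inputs of that form.

\begin{theorem}\label{thm:no}
Consider any one of the families $\SE_d$ with $m\ge2$, $\TE_d$ with $m\ge2$, and $\TD_d$ with $m\ge1$.
If every ball in the family has an exact enumerative ReLU of size polynomial in $n+d$, then the polynomial hierarchy collapses to its third level.
\end{theorem}

A small surplus of inputs removes the obstruction.

\begin{theorem}\label{thm:yes}
For each of these balls $S$ and each rational $\varepsilon\in(0,1)$, there is an enumerative ReLU of size polynomial in $n+d$ and $1/\varepsilon$ with $\kappa\le(1+\varepsilon)|S|$.
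It generates every member other than the center exactly once.
A randomized polynomial-time algorithm constructs it with probability at least $3/4$.
\end{theorem}

Any $\varepsilon<1/|S|$ forces exactness, and $\log|S|=\mathcal O(n+d)$.
So the dependence on $1/\varepsilon$ cannot be improved to a polynomial in $\log(1/\varepsilon)$ unless the hierarchy collapses.

Both theorems are proved in Appendix~\ref{sec:app}.
The connection between indexing a set and counting it is classical~\cite{GS91}.
The proof of Theorem~\ref{thm:yes} combines known tools: the approximation scheme of Meel and de Colnet~\cite{MC24}, and enumerative coding~\cite{Cov73} with approximate counts, in the spirit of~\cite{JVV86,TVZ05}.

\section{Conclusion}\label{sec:concl}
We proved that the size of an edit distance ball is \#P-complete to compute, for binary strings and for ordered trees with two labels.
For trees, deletions alone already make the problem hard, whereas insertions alone and substitutions alone do not.
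Unless the polynomial hierarchy collapses, repetition is therefore unavoidable for ReLU networks of polynomial description size, although it can be reduced to an inverse-polynomial fraction of the inputs.

Some questions remain open.
We have not determined the complexity of $|\TE_d(T)|$ over a single label, nor whether $\TI_d(T)$ has an exact enumerative ReLU of polynomial size.
Theorem~\ref{thm:no} does not cover weights of unbounded precision.
Finally, the networks of Theorem~\ref{thm:yes} have polynomial depth, and we do not know whether constant depth suffices.

\section{Appendix}\label{sec:app}
\subsection*{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:SE}]
For $w=1$, the series $\Phi(\{c\})$ has constant term $1$, and $[z^t]\Phi(\{c\})=|\SE_t(c)|-|\SE_{t-1}(c)|$ for $t\ge1$.
So the data required by Lemma~\ref{lem:vc} follow from polynomially many ball sizes.
The centers $c_{ij}$ are binary and have polynomial length, and the radii are at most $s<|c_{ij}|$.
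\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:FL}]
We keep the notation of Section~\ref{sec:vc} and proceed in three steps.

\smallskip\noindent Step 1. Change coordinates.
Surround a binary string $a_1\cdots a_n$ by two fixed letters $a_0$ and $a_{n+1}$.
Its \emph{derivative} is the string of length $n+1$ whose $i$-th letter is $1$ if $a_{i-1}=a_i$, and $0$ otherwise.
For fixed surrounding letters, this is a bijection onto the non-empty binary strings whose number of zeros has a prescribed parity.
Deleting a letter acts on the derivative as $11\to1$, $10\to0$, $01\to0$ or $00\to1$.
So insertions and deletions become exactly the following \emph{moves} between non-empty strings: insert or delete a one, or exchange $1$ and $00$.

Let $\delta$ be the distance under these moves, with $\delta=\infty$ between different parities.
For a string $c$, the number of strings $y$ with $|y|=|c|$ and $\delta(c,y)\le D$ is the size of one ball $\FL_{\lfloor D/2\rfloor}$.
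For non-empty $c$ and $y$,
\begin{equation}\label{eq:delta}
\delta(0c,0y)=\delta(c,y),\qquad\delta(00c,1y)=1+\min\{\delta(00c,y),\ \delta(c,y)\}.
\end{equation}
In the original coordinates, the first identity cancels a common first letter.
In the second, the original strings begin with $a'a$ and with $a$, where $a'\ne a$.
A longest common subsequence either omits the first letter of the second string, or can match it to the second letter of the first string.

\smallskip\noindent Step 2. Compute unions.
Write $\hat c$ for the string $c$ with every zero doubled.
Let $I$ and $J$ be arithmetic progressions of non-negative integers with difference two, and consider the strings $0^i\hat x0^j$ with $i\in I$ and $j\in J$.
Let $U(I,J,D)$ count the strings that have the average length of these strings and lie within $\delta$-distance $D$ of one of them.
If $\min I\ge2$, splitting on the first letter and using Eq.~\eqref{eq:delta} gives
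\[
U(I\cup(I-2),J,D)=U(I,J,D+1)-U(I-1,J,D+1),
\]
because both $I-1$ and $I\cup(I-2)$ have average one less than $I$.
The same identity holds for $J$.
As in Lemma~\ref{lem:union}, any value of $U$ with polynomially bounded arguments is therefore computable in polynomial time from sizes of balls $\FL_t$.

Choose $\ell'\in\{4r+d,4r+d+1\}$ so that $\ell=|\hat c_{00}|+\ell'$ has the parity of $k$.
For strings $y$ of length $\ell$ and $0\le i\le r$, redefine $f_i(y)=\min_{j\ge0}\delta(\hat c_{ij},y)$.
A move changes the length by one, so only $j\le(\ell'+d)/2$ can give a distance of at most $d$.
When $i$ ranges over $[i_0,i_1]\subseteq[0,r]$, let $j$ range over $[0,\ell'-i_0-i_1]$.
This includes all the relevant $j$, and the average length of the $\hat c_{ij}$ is $\ell$.
Thus a value of $U$ counts the strings $y$ with $\min_{i_0\le i\le i_1}f_i(y)\le d$.
Combining four such counts with the signs of Eq.~\eqref{eq:psi}, we obtain the number $\Delta$ of strings of length $\ell$ with $f_0,f_r\le d$ and $f_i>d$ for all $0<i<r$.

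\smallskip\noindent Step 3. Evaluate $\Delta$.
From now on, measure runs of zeros and locations in pairs of zeros.
Every move creates or destroys one mark, and Proposition~\ref{pro:links} holds with the same proof.
The sequences constructed in Lemmas~\ref{lem:touch} and~\ref{lem:middle} only create and destroy ones, so they become sequences of moves.
Each sequence that we use has $d$ moves and ends in a string with $k+2b$ marks and an even number of zeros.
Since $\ell\equiv k\pmod2$ and $\ell'\ge2r+d$, a suitable choice of $j\ge0$ gives this string length $\ell$.

In the proof of Lemma~\ref{lem:touch}, only the description of the suffix used the bound $j\le r$.
The marks of the suffix are still all linked in the second sequence, so they come from a subset of the $h$ ones of $x^+$.
By Proposition~\ref{pro:links}(iii), the run before each of them gains between $0$ and $u$ pairs, where $u$ is the number of ones skipped since the preceding link.
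The final run is determined by $\ell$.
All these possibilities occur: the second sequence replaces the required number of skipped ones by $00$, and the first sequence inserts the marks into its final run.
For a subset of size $q$, the total number of possibilities is
\[
[\zeta^{h-q}](1-\zeta)^{-2q-1}=\binom{h+q}{2q}.
\]
Hence the number of strings with $f_0,f_r\le d$ is
\[
W'=[\zeta^0]\,(1+\zeta)^h(4+\zeta+\zeta^{-1})^N\sum_{q=0}^h\binom{h+q}{2q}\zeta^{-q}.
\]

The four cases in the proof of Lemma~\ref{lem:middle} use only the sites, the prefix and the parts $g_v$, so they are unchanged.
So is the sufficiency of condition (i).
Under condition (ii), the run before the right skeleton now gains some number $t$ of pairs with $0\le t\le(a-1)(2N-1)$, and each gap $v\notin e_a$ of that skeleton gains zero or one pair.
The condition remains sufficient.
Indeed, clusters $1,\ldots,M$ contain $M(2N-1)\ge|Z|+t$ ones that can be replaced by $00$, and cluster $M+1$ has such a one in every gap.
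Therefore
\[
\Delta=W'-2^N\,2^{N-2}\sum_{a=1}^M\bigl((a-1)(2N-1)+1\bigr)-2^N+\vc(\Gamma),
\]
which determines $\vc(\Gamma)$ in polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
(i) Ball sizes of radius at most $s$ give $\Theta(c_{ij}[V])$ and $\Theta(V)$ modulo $z^{s+1}$, and the corresponding trees have two leaves.
The series $(1-mzw)\Theta(V)$ has constant term $1$.
So Lemma~\ref{lem:tree} yields $\Phi(\{c_{ij}\})$ modulo $z^{s+1}$ for $w=C^2$, and Lemma~\ref{lem:vc} yields $\vc(\Gamma)$.

\smallskip\noindent
(ii) Let all labels be $0$, and let $\Sub(F)$ be the set of forests obtained from $F$ by any number of deletions.
This is a deletion ball of radius $|F|$.
For $1\le a\le M$, let $F_a$ consist of $N$ paths, the $v$-th of which has one vertex if $v\in e_a$ and two vertices otherwise.
Let $F_0$ consist of $N-1$ paths with two vertices each.
Put
\[
\mathcal U=\bigcup_{a=0}^M\Sub(F_a),\qquad F=0(F_0)\,0(F_1)\cdots0(F_M).
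\]
Every member of $\mathcal U$ is a sequence of at most $N$ paths with one or two vertices.
All $2^N-1$ sequences of fewer than $N$ such paths belong to $\Sub(F_0)$.
A sequence of $N$ paths belongs to $\mathcal U$ if and only if the positions of its longer paths miss some edge.
Thus $|\mathcal U|=2^{N+1}-1-\vc(\Gamma)$.

The set $\Sub(0(F))$ is the union of $\Sub(F)$ and $\{0(G):G\in\Sub(F)\}$.
The intersection of these two sets consists of the members of $\Sub(F)$ with exactly one component.
Such a member comes from a single component of $F$, so the intersection is $\{0(G):G\in\mathcal U\}$.
Hence $|\mathcal U|=2|\Sub(F)|-|\Sub(0(F))|$, and two ball sizes determine $\vc(\Gamma)$.
With the fixed root added, both centers have height at most four.

\smallskip\noindent
(iii) We have $|\TS_d(T)|=\sum_{i\le d}\binom ni(m-1)^i$.
For insertions, say that $G$ \emph{contains} $F$ if $F$ is obtained from $G$ by deletions.
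Let $P(F)$ be the sum of $z^{|G|}$ over the forests $G$ that contain $F$, and let $R(F)$ be the same sum over those with exactly one component.
For the empty forest, $P=C$ and $R=mzC$.
Now let $F$ have components $F_1,\ldots,F_\ell$ with $\ell\ge1$.

If $\ell\ge2$, then $a'(G)$ contains $F$ if and only if $G$ does.
The same is true if $F=a(F')$ and $a'\ne a$.
Moreover, $a(G)$ contains $a(F')$ if and only if $G$ contains $F'$.
Therefore
\[
R(F)=mzP(F)\quad(\ell\ge2),\qquad R(a(F'))=zP(F')+(m-1)zP(a(F')).
\]
For a non-empty forest $G$, let $F_1\cdots F_i$ be the longest prefix of $F$ contained in its first component.
Then $G$ contains $F$ if and only if the rest of $G$ contains $F_{i+1}\cdots F_\ell$.
Hence
\[
P(F)=R(F)\,C+\sum_{i=0}^{\ell-1}\bigl(R(F_1\cdots F_i)-R(F_1\cdots F_{i+1})\bigr)P(F_{i+1}\cdots F_\ell).
\]
Only the $\mathcal O(n^2)$ forests formed by consecutive sibling subtrees of $T$ occur.
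No series $R$ has a constant term, so the coefficients can be computed degree by degree, first for $R$ and then for $P$.
Finally, $|\TI_d(T)|$ is the sum of the coefficients of degree at most $n+d$ in $P(F)$, where $F$ is the forest below the root.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:no}]
Under the hypothesis, a ball $S$ has exactly $\kappa$ members if and only if there is a network of polynomial size with the following properties:
\begin{enumerate}
\item[(a)] every input below $\kappa$ gives a member of $S$;
\item[(b)] any two distinct inputs below $\kappa$ give distinct outputs;
\item[(c)] every member of $S$ is the output of some input below $\kappa$.
\end{enumerate}
Evaluating a rational ReLU network and testing membership in $S$ take polynomial time.
So the statement $|S|=\kappa$ has the quantifier form $\exists\forall\exists$ and belongs to $\Sigma_3^p$.
A polynomial-time computation with an oracle for $|S|$ can then be simulated in $\Sigma_3^p$ by guessing all the answers and verifying them.
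Theorems~\ref{thm:SE} and~\ref{thm:trees} give $\mathrm P^{\#\mathrm P}\subseteq\Sigma_3^p$.
Toda's theorem~\cite{Tod91} states that $\mathrm{PH}\subseteq\mathrm P^{\#\mathrm P}$, so $\mathrm{PH}=\Sigma_3^p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:yes}]
We use the following result of Meel and de Colnet~\cite{MC24}.
Given a context-free grammar and a length $\ell$, a randomized algorithm estimates the number of distinct generated words of length $\ell$ within a factor $1+\eta$, with failure probability at most $\pi$.
Its running time is polynomial in the size of the grammar, $\ell$, $1/\eta$ and $\log(1/\pi)$.

\smallskip\noindent Step 1. Describe the ball by a grammar.
The set $\SE_d(x)$ is accepted by the usual nondeterministic automaton whose states record a position in $x$ and a cost, so it has a grammar of polynomial size.
For $\TE_d(T)$, let $t_1\cdots t_{2n}$ be the Euler string of $T$.
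Use nonterminals $[i,j,q]$ with $0\le i\le j\le2n$ and $-n\le q\le n+d$, and all rules
\begin{align*}
[i,j,0]&\to\text{the empty word},\\
[i,j,q+q']&\to[i,i',q]\,[i',j,q'],\\
[i,j,q+1]&\to a\,[i,j,q]\,\bar a,\\
[i,j,q-1+\chi]&\to a\,[i+1,j-1,q]\,\bar a.
\end{align*}
The last rule is present when $t_{i+1}$ and $t_j$ enter and leave the same vertex of $T$.
Here $\chi=0$ if that vertex has label $a$, and $\chi=1$ otherwise.

A derivation from $[0,2n,q]$ produces the Euler string of a forest.
Its uses of the last rule pair vertices of $T$ with vertices of this forest, and preserve the order of all entries and exits.
They therefore form a mapping.
The number $q$ counts the inserted vertices, plus the relabeled vertices, minus the mapped vertices, so the mapping costs $n+q$.

Conversely, every mapping arises in this way, by induction on the target forest.
An empty forest uses the first rule.
Several components are separated by the second rule, and an unmapped root uses the third.
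For a mapped root, the first two rules shrink the interval to that of its partner, and then the fourth applies.
So the start symbols $[0,2n,q]$ with $n+q\le d$ generate $\TE_d(T)$.
Omitting the third rule and the rules with $\chi=1$ gives $\TD_d(T)$.
In each case, append any number of symbols $B$ and put $\ell=2(n+d)$.

\smallskip\noindent Step 2. Fix estimates for all prefixes.
For a word $u$ with $|u|\le\ell$, let $n(u)$ be the number of members of $S$ whose encoding begins with $u$.
The words that begin with $u$ form a regular language, and intersecting the grammar with it keeps the size polynomial.
So $n(u)$ can be estimated as above.
Take $\eta=1/\lceil(4\ell+4)/\varepsilon\rceil$ and $\pi=\frac14(2m+1)^{-\ell-1}$, and use one random tape for all $u$.
By a union bound, with probability at least $3/4$ every estimate satisfies
\[
n(u)/(1+\eta)\le\tilde n(u)\le(1+\eta)n(u).
\]
Fix such a tape and put
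\[
\kappa(u)=\bigl\lfloor(1+\eta)^{2(\ell-|u|)+1}\,\tilde n(u)\bigr\rfloor.
\]
For $|u|<\ell$, the integer $\sum_a\kappa(ua)$ is at most $(1+\eta)^{2(\ell-|u|)}n(u)$, and hence at most $\kappa(u)$.
For $|u|=\ell$, we have $\kappa(u)=n(u)\in\{0,1\}$, because $(1+\eta)^2<2$.
The value $\kappa$ at the empty prefix is at most $(1+\eta)^{2\ell+2}|S|\le(1+\varepsilon)|S|$.

\smallskip\noindent Step 3. Decode an index.
Start with the empty prefix $u$ and an index in $[0,\kappa)$.
While $|u|<\ell$, divide an initial part of $[0,\kappa(u))$ into consecutive intervals of lengths $\kappa(ua)$, one for each symbol $a$.
If the index lies in the interval of $a$, subtract the left endpoint and append $a$ to $u$.
If it lies in none of them, output the center and stop.
When $|u|=\ell$, output $u$.
Exactly one index reaches the full encoding of each member of $S$, and every other index gives the center.

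With the tape fixed, this is a deterministic polynomial-time procedure, so it can be converted in polynomial time into a Boolean circuit.
The identities $a\wedge a'=\mathrm{ReLU}(a+a'-1)$ and $\neg a=\mathrm{ReLU}(1-a)$ turn the circuit into a ReLU network.
A final linear layer assembles the output symbols from their bits.
\end{proof}

\end{document}
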